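# A Short Proof of Linear Convergence for Low-Rank plus Sparse Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Zhang, Wang and Gu that factored gradient descent with double thresholding recovers a low-rank plus sparse matrix at a locally linear rate. The algorithm, the conditions on the loss, the $O(1/r)$ corruption tolerance and the statistical error are those of the original theorem, and the contraction factor is slightly better. The proof tests the gradient against the error of the next iterate, so that one three-point identity replaces the curvature, smoothness and co-coercivity lemmas. The same identity handles initialization, where the original argument has a gap. We obtain the end-to-end guarantee for the original initializer run at rank $O(r^2)$, and for an SVD-based variant run at rank $O(r)$.

## 1 Introduction

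Many estimation problems ask for a low-rank matrix $X^*\in\mathbb R^{d_1\times d_2}$ that has been corrupted by a sparse matrix $S^*$. Robust PCA (Candès et al., 2011; Chandrasekaran et al., 2011) is the standard example. Given a differentiable loss $\mathcal L$ built from $n$ observations, one can factor the low-rank part and try to solve

$$\min_{U\in\mathbb R^{d_1\times r},\ V\in\mathbb R^{d_2\times r},\ \|S\|_0\le s}\ \mathcal L(UV^\top+S)+\tfrac18\|U^\top U-V^\top V\|_F^2. \tag{1.1}$$

Zhang, Wang and Gu (2017), henceforth ZWG, analyzed a projected gradient method for (1.1). Their central theorem (Theorem 4.6) gives local linear convergence under restricted strong convexity, restricted smoothness and a structural Lipschitz gradient condition. Its proof passes through seven lemmas and imports six more from other papers. An analysis of initialization (Theorem 4.8) then leads to an end-to-end guarantee (Theorem 4.9).

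This paper gives a shorter route. We keep the numbering of ZWG for the conditions and theorems. The contributions are the following.

- We prove Theorem 4.6 in full from three short lemmas, using only elementary linear algebra. We never estimate the norm of the gradient at an iterate. The squared length of a step comes with a negative sign and absorbs the smoothness and linearization terms caused by that step.
- We use incoherence only of $X^*$, and row and column sparsity only of $S^*$ and the next iterate. The starting point therefore need not satisfy these constraints. This matters because the initializer does not enforce them.
- We derive the end-to-end guarantee with one further lemma, which replaces an unsupported projection inequality in ZWG. The repair requires either a larger working rank or a small change to the initializer. Remark 4.10 states exactly what is and is not covered.

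**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_{2,\infty}$ for the largest Euclidean row norm. The number of nonzero entries of $M$ is $\|M\|_0$. For an index set $I$, the matrix $M_I$ agrees with $M$ on $I$ and vanishes elsewhere.

## 2 Related Work

Nonconvex methods for this problem were studied by Netrapalli et al. (2014), Chen and Wainwright (2015) and Yi et al. (2016). Ha and Barber (2017) treat alternating methods under a joint strong convexity assumption. The closest work to ours is ZWG, and we know of no later proof of their theorem. Analyses of factored gradient descent usually pair a local curvature bound with a bound on the gradient norm (Tu et al., 2016; Zheng and Lafferty, 2016; Wang et al., 2016), and ZWG follow this plan.

Several of our tools are known. The three-point identity is due to Chen and Teboulle (1993). Related inequalities for the thresholding operator were used to analyze iterative hard thresholding by Liu and Barber (2018) and de Vazelhes et al. (2025). That thresholding at an enlarged level is almost nonexpansive goes back to Jain et al. (2014), Li et al. (2016) and Shen and Li (2018). Our row and column count and our incoherence estimate adapt arguments of Yi et al. (2016) and ZWG. Lemma A.3 combines a weaker form of Lemma 5.4 of Tu et al. (2016) with a lifting computation that also appears in ZWG; see also Ge et al. (2017).

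For initialization, controlling the interaction of the two components through an entrywise bound follows Agarwal et al. (2012) and ZWG. Barber and Ha (2018) measure the nonconvexity of a set by how far its chords leave it, and Lemma A.4 is an estimate of that type. Ding et al. (2020) point out that the existing theory of projected gradient descent supplies no such bound when rank and entrywise constraints are combined. They avoid the issue by averaging iterates.

## 3 The Algorithm

Let $X^*=\bar U\Sigma\bar V^\top$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$. Throughout, $X^*$ is $\alpha$-incoherent:

$$\|\bar U\|_{2,\infty}^2\le \alpha r/d_1,\qquad \|\bar V\|_{2,\infty}^2\le \alpha r/d_2. \tag{3.1}$$

The support $\Omega^*$ of $S^*$ has $s\ge1$ elements, with at most $\beta d_2$ in each row and $\beta d_1$ in each column.

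The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. The operator $\mathcal T_\phi$ keeps an entry if its magnitude is among the $\lceil\phi d_2\rceil$ largest in its row and among the $\lceil\phi d_1\rceil$ largest in its column. Ties are broken arbitrarily. Given $Z^0=[U^0;V^0]$, let $\mathcal P_{\mathcal C_i}$ be the projection onto the convex set

$$\mathcal C_i=\big\{M\in\mathbb R^{d_i\times r}:\ \|M\|_{2,\infty}\le\sqrt{\alpha r/d_i}\,\|Z^0\|_2\big\},\qquad i=1,2.$$

**Algorithm 1 (gradient descent phase of ZWG).** Start from $(U^0,V^0,S^0)$. With $G^t=\nabla\mathcal L(U^tV^{t\top}+S^t)$ and $Q^t=U^{t\top}U^t-V^{t\top}V^t$, iterate

$$\begin{aligned}
S^{t+1}&=\mathcal T_{\gamma\beta}\circ\mathcal H_{\gamma's}(S^t-\tau G^t),\\
U^{t+1}&=\mathcal P_{\mathcal C_1}\big(U^t-\eta G^tV^t-\tfrac\eta2U^tQ^t\big),\\
V^{t+1}&=\mathcal P_{\mathcal C_2}\big(V^t-\eta G^{t\top}U^t+\tfrac\eta2V^tQ^t\big).
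\end{aligned}$$

For the initialization, fix an upper bound $c_0\ge\sigma_r$, and put $\zeta=c_0\alpha r\kappa/\sqrt{d_1d_2}$ and $\nu=1-\sigma_r/c_0$. By (3.1), $\|X^*\|_\infty\le(1-\nu)\zeta$. Let $\operatorname{clip}$ truncate each entry to $[-\zeta,\zeta]$. Let $\mathcal M$ be one of the sets

$$\mathcal M_{\rm svd}=\{X:\operatorname{rank}X\le\lambda'r\},\qquad \mathcal M_{\rm box}=\{X\in\mathcal M_{\rm svd}:\|X\|_\infty\le\zeta\},$$

and let $\mathcal P_{\mathcal M}$ return any nearest point of $\mathcal M$.

**Algorithm 2 (initialization phase).** Start from $X_0=S_0=0$. For $0\le\ell<L$, with $G_\ell=\nabla\mathcal L(X_\ell+S_\ell)$, set

$$S_{\ell+1}=\mathcal H_{\lambda s}\big(S_\ell-\tau'(G_\ell-X_\ell+\operatorname{clip}X_\ell)\big),\qquad X_{\ell+1}=\mathcal P_{\mathcal M}(X_\ell-\eta'G_\ell).$$

Take a rank-$r$ truncated SVD $\bar U_0\Sigma_0\bar V_0^\top$ of $X_L$, and output $U^0=\bar U_0\Sigma_0^{1/2}$, $V^0=\bar V_0\Sigma_0^{1/2}$ and $S^0=S_L$.

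With $\mathcal M_{\rm box}$ we always have $\operatorname{clip}X_\ell=X_\ell$, so this is exactly the initializer of ZWG, with the projection defined as in their Appendix A.2. With $\mathcal M_{\rm svd}$ it is a variant whose projection is a truncated SVD. The parameters $\gamma,\gamma',\lambda,\lambda'$ are integers at least $2$.

## 4 Main Theory

Put $Z^*=[U^*;V^*]=[\bar U\Sigma^{1/2};\bar V\Sigma^{1/2}]$ and $G^*=\nabla\mathcal L(X^*+S^*)$.

**Definition 4.1.** Let $d(Z,Z^*)$ be the minimum of $\|Z-Z^*O\|$ over orthogonal $r\times r$ matrices $O$, and let

$$D(Z,S)=d^2(Z,Z^*)+\|S-S^*\|^2/\sigma_1.$$

We state the four conditions of ZWG using the Bregman divergence

$$\mathcal B(M',M)=\mathcal L(M')-\mathcal L(M)-\langle\nabla\mathcal L(M),M'-M\rangle.$$

In them, $X,X'$ range over matrices of rank at most $\tilde r$, and $S,S'$ over matrices with at most $\tilde s$ nonzero entries.

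**Condition 4.2 (low-rank structure).** For some $0<\mu_1\le L_1$,
$$\mu_1\|X'-X\|^2\le2\mathcal B(X'+S,X+S)\le L_1\|X'-X\|^2.$$

**Condition 4.3 (sparse structure).** For some $0<\mu_2\le L_2$,
$$\mu_2\|S'-S\|^2\le2\mathcal B(X+S',X+S)\le L_2\|S'-S\|^2.$$

**Condition 4.4 (structural Lipschitz gradient).** For some $K\in(0,1)$,
$$\begin{aligned}
|\langle\nabla\mathcal L(X^*+S)-G^*-(S-S^*),X\rangle|&\le K\|S-S^*\|\,\|X\|,\\
|\langle\nabla\mathcal L(X+S^*)-G^*-(X-X^*),S\rangle|&\le K\|X-X^*\|\,\|S\|.
\end{aligned}$$

**Condition 4.5.** With probability at least $1-\delta$, we have $\|G^*\|_2\le\epsilon_1$ and $\|G^*\|_\infty\le\epsilon_2$, where $\epsilon_i=\epsilon_i(n,\delta)$.

### 4.1 Results for the Generic Model

**Theorem 4.6 (linear convergence).** Assume Conditions 4.2–4.5 with $\tilde r\ge3r$ and $\tilde s\ge(\gamma'+1)s$. Take $\tau=c_2/L_2$ with $0<c_2\le1$, put $q=\mu_2\tau$, and take $\eta=c_1/\sigma_1$ with

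$$0<c_1\le\min\Big\{\frac1{32(L_1+1)},\ \frac{q\mu_1}{64}\Big\}. \tag{4.1}$$

Let $\gamma,\gamma'$ be large enough, and then $K,c_3,c_4>0$ small enough, that

$$\omega:=\theta+K+2\sqrt{\gamma c_3}+c_4\le\frac{\mu_2}{16}\sqrt{c_1\mu_1q},\qquad\text{where }\ \theta=\sqrt{\frac1{\gamma'-1}+\frac2{\gamma-1}}. \tag{4.2}$$

Define

$$\rho=\max\Big\{1-\frac{\eta\mu_1\sigma_r}{32},\ 1-\frac{\mu_2\tau}8\Big\},\qquad\Gamma_1=\frac{4c_1}{\mu_1},\qquad\Gamma_2=\frac{32(\gamma'+1)}{q\mu_2^2}.$$

Suppose that $\beta\le c_3/(\alpha r\kappa)$ and $\Gamma_1r\epsilon_1^2+\Gamma_2s\epsilon_2^2\le(1-\rho)c_4^2\sigma_1\sigma_r$. Then, with probability at least $1-\delta$, for every start with $\|S^0\|_0\le\tilde s$ and $D(Z^0,S^0)\le c_4^2\sigma_r$, the iterates $Z^t=[U^t;V^t]$ and $S^t$ of Algorithm 1 satisfy

$$D(Z^t,S^t)\le\rho^tD(Z^0,S^0)+\frac{\Gamma_1r\epsilon_1^2+\Gamma_2s\epsilon_2^2}{(1-\rho)\sigma_1}\qquad\text{for all }t\ge0.$$

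**Remark 4.7.** All the constants can be chosen in terms of $\mu_1,\mu_2,L_1,L_2$ alone. ZWG have $80$ and $32$ in the definition of $\rho$ where we have $32$ and $8$. A smaller $\rho$ weakens the noise hypothesis and strengthens the conclusion, so their theorem follows. They leave the sparsity of $S^0$ implicit. Their proof uses it, and the conditions constrain the loss only at low-rank plus sparse points.

**Theorem 4.8 (initialization).** Assume Conditions 4.2–4.5 with $\tilde r\ge(2\lambda'+1)r$ and $\tilde s\ge(\lambda+1)s$. Suppose that $L_1\le6\mu_1$, $L_2\le4\mu_2/3$ and $K\le\mu_1\mu_2/500$. Take $\eta'=1/(6\mu_1)$, $\tau'=3/(4\mu_2)$ and $\lambda\ge5$. For a sufficiently large universal constant $C_0$, suppose that either

- **(i)** $\mathcal M=\mathcal M_{\rm svd}$ and $\lambda'\ge C_0$; or
- **(ii)** $\mathcal M=\mathcal M_{\rm box}$, $\nu>0$ and $\lambda'\ge C_0r/\nu^2$.

Then, with probability at least $1-\delta$, the iterates of Algorithm 2 satisfy

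$$\|X_\ell-X^*\|+\|S_\ell-S^*\|\le\frac5{\mu_1}\Big(\frac{19}{20}\Big)^{\ell}\big(\|X^*\|+\|S^*\|\big)+\Gamma_3\big(\sqrt{\lambda'r}\,\epsilon_1+\sqrt s\,\epsilon_2\big)+\Gamma_3\zeta\sqrt s, \tag{4.3}$$

where $\Gamma_3$ depends only on $\mu_1,\mu_2,\lambda$.

**Theorem 4.9 (end-to-end guarantee).** Assume the hypotheses of Theorems 4.6 and 4.8, except those on the starting point. Suppose that

$$s\le\frac{c_5\,d_1d_2}{\alpha^2r^2\kappa^2}\quad\text{with }c_5=\Big(\frac{c_4\sigma_r}{12\Gamma_3c_0}\Big)^2,\qquad L\ge20\log\frac{60(\|X^*\|+\|S^*\|)}{\mu_1c_4\sigma_r},$$

and that $n$ is large enough that $\Gamma_3(\sqrt{\lambda'r}\,\epsilon_1+\sqrt s\,\epsilon_2)\le c_4\sigma_r/12$. Then, with probability at least $1-\delta$, Algorithm 2 followed by $T$ steps of Algorithm 1 gives

$$D(Z^T,S^T)\le\rho^Tc_4^2\sigma_r+\frac{\Gamma_1r\epsilon_1^2+\Gamma_2s\epsilon_2^2}{(1-\rho)\sigma_1}.$$

**Remark 4.10.** The bounds on $L_i/\mu_i$ and $K$ follow from the hypotheses of ZWG's Theorem 4.8, on which their Theorem 4.9 rests. Their proof likewise treats $c_0/\sigma_r$ as a constant and takes a logarithmic $L$, which their statement writes as $O(1)$.

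One real difference remains. Inequality (A.11) of ZWG applies a near-nonexpansiveness lemma for the truncated SVD to the projection onto $\mathcal M_{\rm box}$, which that lemma does not cover. Case (i) gives the end-to-end conclusion under their assumptions, including $\tilde r=O(r)$, but for the modified initializer. Case (ii) gives it for their own initializer with $\lambda'$ large enough. It needs a strict upper bound $c_0$, and for $c_0\ge2\sigma_r$ it uses the conditions at rank $\tilde r=O(r^2)$. We do not prove the end-to-end statement for the unmodified initializer with $\lambda'$ independent of $r$. Theorem 4.6 is unaffected by this issue.

## 5 Conclusions

Local linear convergence for low-rank plus sparse recovery follows from a three-point identity, a count of discarded entries and a comparison between factor error and matrix error. The same tools analyze the initialization. One question left open is whether Lemma A.4 holds for $\mathcal M_{\rm box}$ with $\lambda'$ independent of $r$.

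## A Proof of the Main Theory

We work on the event of Condition 4.5, so everything below is deterministic. For a current pair $(X,S)$ with $\operatorname{rank}X\le\tilde r$ and $\|S\|_0\le\tilde s$, write

$$A=X-X^*,\qquad B=S-S^*,\qquad G=\nabla\mathcal L(X+S).$$

A superscript $+$ denotes the next iterate. We repeatedly use

$$2\langle M'-M,M'\rangle=\|M'\|^2+\|M'-M\|^2-\|M\|^2. \tag{A.1}$$

We also use that $\mu_1,\mu_2\le2$. To see this, let $E$ have a single nonzero entry, equal to $1$, so that $E$ is both sparse and of rank one. Adding the lower bound of Condition 4.2 or 4.3 to its copy with the arguments exchanged, and then applying Condition 4.4, gives

$$\mu_i\le\langle\nabla\mathcal L(X^*+S^*+E)-G^*,E\rangle\le1+K.$$

### A.1 Proof of Theorem 4.6

We need three lemmas, proved in Appendix B. So that they serve both algorithms, they allow the gradient to be shifted by an arbitrary matrix $N$. In Algorithm 1, $N=0$. For an index set $I$, put

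$$e(I)=\|(A-N)_I\|+K\|A\|+\sqrt{|I|}\,\epsilon_2.$$

**Lemma A.1 (three-point inequality).**

(a) If $\operatorname{rank}A'\le m\le\tilde r-r$, then
$$2\langle G,A'\rangle\ge\mu_1\big(\|A\|^2+\|A'\|^2\big)-L_1\|A'-A\|^2-2\big(2\|B\|+\sqrt m\,\epsilon_1\big)\|A'\|.$$

(b) If $B'$ is supported on a set $I\supseteq\Omega^*$ with $|I|\le\tilde s$, then
$$2\langle G-N,B'\rangle\ge\mu_2\big(\|B\|^2+\|B'\|^2\big)-L_2\|B'-B\|^2-2e(I)\|B'\|.$$

**Lemma A.2 (sparse step).** Let $0<\tau\le1/L_2$ and $(\gamma'+1)s\le\tilde s$. Put $W=S-\tau(G-N)$, $\bar S=\mathcal H_{\gamma's}(W)$ and $S^+=\mathcal T_{\gamma\beta}(\bar S)$. Let $I=\Omega^*\cup\operatorname{supp}\bar S$ and $J=\Omega^*\cup\operatorname{supp}S^+$. With $\theta$ as defined in (4.2),

$$\|S^+-S^*\|\le(1+\theta)\sqrt{1-\mu_2\tau}\,\|B\|+\frac{e(J)+\theta e(I)}{\mu_2}.$$

If $\mathcal T_{\gamma\beta}$ is omitted, this holds with $J=I$ and $\theta=(\gamma'-1)^{-1/2}$.

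**Lemma A.3 (factor error).** Every $Z=[U;V]$ satisfies
$$\sigma_r\,d^2(Z,Z^*)\le4\|UV^\top-X^*\|^2+\|U^\top U-V^\top V\|^2.$$

*Proof of Theorem 4.6.* Since $\mu_1,\mu_2\le2$ and $q\le1$, (4.1) and (4.2) imply $\omega\le q/32$ and $c_4^2\le c_1\mu_1$.

Consider an iterate with $D(Z,S)\le c_4^2\sigma_r$. Rotate $Z^*$ so that $H=Z-Z^*=[H_U;H_V]$ has norm $d(Z,Z^*)$. Put

$$X=UV^\top,\qquad P=\operatorname{diag}(\mathrm{Id}_{d_1},-\mathrm{Id}_{d_2}),\qquad Q=Z^\top PZ,\qquad R=\sqrt{4\|A\|^2+\|Q\|^2}.$$

By Lemma A.3,

$$\sqrt{\sigma_r}\,\|H\|\le R,\qquad\text{and hence}\qquad\|H\|^2\le c_4R. \tag{A.2}$$

As $\|Z^*\|_2=\sqrt{2\sigma_1}$ and $c_4\le1/32$, both $\|Z\|_2$ and $\|Z^0\|_2$ lie in $[\sqrt{\sigma_1},2\sqrt{\sigma_1}]$. In particular, $Z^*\in\mathcal C_1\times\mathcal C_2$ by (3.1).

**The low-rank step.** Let $\Delta=Z^+-Z$ and $H^+=Z^+-Z^*$. The projection onto the convex set $\mathcal C_1\times\mathcal C_2$ satisfies

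$$\big\langle\Delta+\eta[GV;G^\top U]+\tfrac\eta2PZQ,\ H^+\big\rangle\le0.$$

By (A.1), this reads

$$\|H^+\|^2\le\|H\|^2-\|\Delta\|^2-2\eta\langle G,A'\rangle-\tfrac\eta2\langle Q,Q'\rangle, \tag{A.3}$$

where $A'=H_U^+V^\top+UH_V^{+\top}$ and $Q'=Z^\top PH^++H^{+\top}PZ$. Expanding $X^*=(U-H_U)(V-H_V)^\top$ and $0=(Z-H)^\top P(Z-H)$ gives

$$A'-A=\Delta_UV^\top+U\Delta_V^\top+H_UH_V^\top,\qquad Q'-Q=Z^\top P\Delta+\Delta^\top PZ+H^\top PH.$$

By (A.2), each difference has norm at most $4\sqrt{\sigma_1}\|\Delta\|+c_4R$. Hence, by (4.1) and $c_4^2\le c_1\mu_1$,

$$\eta L_1\|A'-A\|^2+\tfrac\eta4\|Q'-Q\|^2\le\eta(L_1+1)\big(32\sigma_1\|\Delta\|^2+2c_4^2R^2\big)\le\|\Delta\|^2+\frac{\eta\mu_1}{16}R^2. \tag{A.4}$$

Lemma A.1(a) with $m=2r$, together with $\mu_1x^2-2yx\ge-y^2/\mu_1$, gives

$$2\langle G,A'\rangle\ge\mu_1\|A\|^2-L_1\|A'-A\|^2-\frac{8\|B\|^2+4r\epsilon_1^2}{\mu_1}.$$

Also $2\langle Q,Q'\rangle\ge\|Q\|^2-\|Q'-Q\|^2$ and $\mu_1\|A\|^2+\|Q\|^2/4\ge\mu_1R^2/8$. Substituting these bounds and (A.4) into (A.3), and using $8c_1/\mu_1\le q/8$, we get

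$$\|H^+\|^2\le\|H\|^2-\frac{\eta\mu_1}{16}R^2+\frac q8\cdot\frac{\|B\|^2}{\sigma_1}+\frac{\Gamma_1r\epsilon_1^2}{\sigma_1}. \tag{A.5}$$

**The sparse step.** Since $S^*\ne0$, we have $\beta d_1,\beta d_2\ge1$. So the set $J$ of Lemma A.2 has at most $\lceil\gamma\beta d_2\rceil+\beta d_2\le2\gamma\beta d_2$ elements per row, and likewise at most $2\gamma\beta d_1$ per column. Each row of $V^*$ has squared norm at most $\alpha r\sigma_1/d_2$. Applying Cauchy–Schwarz to each entry gives

$$\|(H_UV^{*\top})_J\|^2\le2\gamma\beta\alpha r\sigma_1\|H_U\|^2\le2\gamma c_3\sigma_r\|H_U\|^2,$$

and the symmetric bound holds for $U^*H_V^\top$. Since $A=H_UV^{*\top}+U^*H_V^\top+H_UH_V^\top$, (A.2) yields

$$\|A_J\|\le2\sqrt{\gamma c_3\sigma_r}\,\|H\|+\|H\|^2\le(2\sqrt{\gamma c_3}+c_4)R.$$

Moreover $\|A_I\|\le\|A\|\le R/2$ and $(1+\theta)\sqrt{1-q}\le(1+q/4)(1-q/2)\le1-q/4$. Lemma A.2 with $N=0$ therefore gives

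$$\|B^+\|\le\Big(1-\frac q4\Big)\|B\|+\frac{\omega R+2\sqrt{(\gamma'+1)s}\,\epsilon_2}{\mu_2}.$$

Square this using $((1-p)x+y)^2\le(1-p)x^2+y^2/p$ with $p=q/4$. By (4.2), $8\omega^2/(q\mu_2^2)\le c_1\mu_1/32$, so

$$\frac{\|B^+\|^2}{\sigma_1}\le\Big(1-\frac q4\Big)\frac{\|B\|^2}{\sigma_1}+\frac{\eta\mu_1}{32}R^2+\frac{\Gamma_2s\epsilon_2^2}{\sigma_1}. \tag{A.6}$$

**Conclusion.** Add (A.5) and (A.6), and use $R^2\ge\sigma_r\|H\|^2$ and $d(Z^+,Z^*)\le\|H^+\|$:

$$D(Z^+,S^+)\le\rho D(Z,S)+\frac{\Gamma_1r\epsilon_1^2+\Gamma_2s\epsilon_2^2}{\sigma_1}.$$

By the noise hypothesis, the right side is at most $c_4^2\sigma_r$. Also $\|S^+\|_0\le\tilde s$. The inequality thus holds at every step, and summing the geometric series proves the theorem. $\square$

### A.2 Proof of Theorem 4.8

The one further ingredient says that $\mathcal M$ is nearly convex along segments ending at $X^*$.

**Lemma A.4.** In case (i) or (ii) of Theorem 4.8, for every $X\in\mathcal M$ there is $Y\in\mathcal M$ with
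$$\big\|Y-\tfrac56X-\tfrac16X^*\big\|\le10^{-3}\|X-X^*\|.$$

*Proof of Theorem 4.8.* Consider one step, and write $a,b,a^+,b^+$ for the norms of $A,B,A^+,B^+$.

For the sparse update, take $N=X-\operatorname{clip}X$, so that $\|A-N\|_\infty\le2\zeta$. Apply Lemma A.2 without $\mathcal T_{\gamma\beta}$, with $\gamma'=\lambda$ and $\tau=\tau'$. Then $\theta\le1/2$, and

$$b^+\le\tfrac34b+\frac2{\mu_2}\Big(Ka+\sqrt{(\lambda+1)s}\,(2\zeta+\epsilon_2)\Big). \tag{A.7}$$

For the low-rank update, apply Lemma A.4 to $X^+$ and put $A'=6(X^+-Y)$. Then $\operatorname{rank}A'\le2\lambda'r$ and $\|A'-A^+\|\le0.006\,a^+$. The point $X^+$ is at least as close to $X-\eta'G$ as $Y=X^+-A'/6$ is. Expanding the squares gives $2\langle A^+-A+\eta'G,A'\rangle\le\|A'\|^2/6$, and therefore

$$2\langle A'-A+\eta'G,A'\rangle\le\tfrac16\|A'\|^2+0.012\,a^+\|A'\|.$$

Put $h=2b+\sqrt{2\lambda'r}\,\epsilon_1$. By (A.1), Lemma A.1(a) and $\eta'L_1\le1$, the left side is at least $\frac76\|A'\|^2-\frac56a^2-2\eta'h\|A'\|$. For nonnegative numbers, $x^2\le y^2+zx$ implies $x\le y+z$. Hence

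$$a^+\le\|A'\|+0.006\,a^+\le\sqrt{5/6}\;a+\frac h{3\mu_1}+0.018\,a^+,$$

which gives

$$a^+\le0.93\,a+\frac{b+\sqrt{\lambda'r}\,\epsilon_1}{\mu_1}. \tag{A.8}$$

Let $\Phi=a+5b/\mu_1$. Since $10K/(\mu_1\mu_2)\le0.02$, (A.7) and (A.8) imply

$$\Phi^+\le\frac{19}{20}\Phi+\frac{\sqrt{\lambda'r}\,\epsilon_1}{\mu_1}+\frac{10\sqrt{(\lambda+1)s}\,(2\zeta+\epsilon_2)}{\mu_1\mu_2}.$$

Iterating, and using $a+b\le\Phi\le5(a+b)/\mu_1$, proves (4.3). $\square$

### A.3 Proof of Theorem 4.9

*Proof.* At $\ell=L$, each of the three terms on the right of (4.3) is at most $c_4\sigma_r/12$. Thus $a=\|X_L-X^*\|$ and $b=\|S_L-S^*\|$ satisfy $a+b\le c_4\sigma_r/4$.

The matrix $U^0V^{0\top}$ is a best rank-$r$ approximation of $X_L$, so it lies within $2a$ of $X^*$. Since $U^{0\top}U^0=V^{0\top}V^0$, Lemma A.3 gives

$$D(Z^0,S^0)\le\frac{16a^2}{\sigma_r}+\frac{b^2}{\sigma_1}\le\frac{16(a+b)^2}{\sigma_r}\le c_4^2\sigma_r.$$

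Finally $\|S^0\|_0\le\lambda s\le\tilde s$, so Theorem 4.6 applies. $\square$

## B Proofs of Technical Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Proof.* The definition of $\mathcal B$ gives the three-point identity

$$\langle\nabla\mathcal L(M)-\nabla\mathcal L(M_0),\,M'-M_0\rangle=\mathcal B(M_0,M)+\mathcal B(M',M_0)-\mathcal B(M',M).$$

In both parts we take $M=X+S$, bound the first two divergences from below and bound the third from above.

For (a), take $M_0=X^*+S$ and $M'=M_0+A'$. Condition 4.2 applies because $\operatorname{rank}(X^*+A')\le\tilde r$. The remaining term is bounded by Conditions 4.4 and 4.5:

$$|\langle\nabla\mathcal L(M_0),A'\rangle|\le(1+K)\|B\|\,\|A'\|+|\langle G^*,A'\rangle|\le\big(2\|B\|+\sqrt m\,\epsilon_1\big)\|A'\|.$$

For (b), take $M_0=X+S^*$ and $M'=M_0+B'$. Condition 4.3 applies because $S^*+B'$ is supported on $I$. The remaining term satisfies

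$$|\langle\nabla\mathcal L(M_0)-N,B'\rangle|\le|\langle A-N,B'\rangle|+K\|A\|\,\|B'\|+|\langle G^*,B'\rangle|\le e(I)\|B'\|.\qquad\square$$

### B.2 Proof of Lemma A.2

*Proof.* Let $\Lambda=\Omega^*\setminus\operatorname{supp}S^+$. Then $S^+-S^*=(W-S^*)_J-W_\Lambda$.

Each nonzero entry of $W_\Lambda$ was discarded by a comparison within a block, which is the whole matrix, a row or a column. In these three cases let $(g,m)$ be $(\gamma',s)$, $(\gamma,\beta d_2)$ or $(\gamma,\beta d_1)$. The block contains at least $gm$ entries of $\bar S$ whose magnitude is at least that of the discarded entry, and it contains at most $m$ positions of $\Omega^*$. So at least $(g-1)m$ of these entries are also entries of $(W-S^*)_I$.

At most $m$ entries of $W_\Lambda$ are discarded in the block. Their squares therefore sum to at most $1/(g-1)$ times the squared norm of $(W-S^*)_I$ on that block. Summing over all blocks gives $\|W_\Lambda\|\le\theta\|(W-S^*)_I\|$. If $\mathcal T_{\gamma\beta}$ is omitted, only the first kind of block occurs. In both cases,

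$$\|S^+-S^*\|\le\|(W-S^*)_J\|+\theta\|(W-S^*)_I\|. \tag{B.1}$$

Now let $F$ be $I$ or $J$, and put $B'=(W-S^*)_F=(B-\tau(G-N))_F$. By (A.1), Lemma A.1(b) and $\tau L_2\le1$,

$$0=2\langle B'-B+\tau(G-N),B'\rangle\ge\|B'\|^2-(1-\mu_2\tau)\|B\|^2+\tau\big(\mu_2\|B'\|^2-2e(F)\|B'\|\big).$$

The last term is at least $-\tau e(F)^2/\mu_2\ge-e(F)^2/\mu_2^2$. Hence $\|B'\|\le\sqrt{1-\mu_2\tau}\,\|B\|+e(F)/\mu_2$. Insert this into (B.1). $\square$

### B.3 Proof of Lemma A.3

*Proof.* By polar decomposition, rotate $Z^*$ so that $Z^\top Z^*$ is symmetric and positive semidefinite. Put $H=Z-Z^*$, $M=Z+Z^*$ and

$$E=ZZ^\top-Z^*Z^{*\top}=\tfrac12(MH^\top+HM^\top).$$

Then $M^\top H$ is symmetric and $M^\top M\succeq Z^{*\top}Z^*\succeq2\sigma_r\mathrm{Id}$, so

$$\|E\|^2=\tfrac12\|MH^\top\|^2+\tfrac12\|M^\top H\|^2\ge\sigma_r\|H\|^2\ge\sigma_r\,d^2(Z,Z^*).$$

The off-diagonal blocks of $E$ are $UV^\top-X^*$ and its transpose. With $P=\operatorname{diag}(\mathrm{Id}_{d_1},-\mathrm{Id}_{d_2})$ we have $Z^{*\top}PZ^*=0$, and therefore

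$$\|E\|^2-4\|UV^\top-X^*\|^2=\langle E,PEP\rangle=\|Z^\top PZ\|^2-2\|Z^\top PZ^*\|^2\le\|U^\top U-V^\top V\|^2.\qquad\square$$

### B.4 Proof of Lemma A.4

*Proof.* Put $k=\lambda'r$ and $M=\frac56(X-X^*)$. We must approximate $X^*+M$, and may assume $M\ne0$. For an orthonormal basis $(u_l)$ of the column space of $M$, write

$$M=\sum_{l=1}^{k+r}u_lv_l^\top,$$

padding with pairs $u_l=0$, $v_l=0$ if necessary. The terms are orthogonal, so their squared norms sum to $\|M\|^2$. We will remove the sum $E$ of $2r$ of them, leaving $\operatorname{rank}(M-E)\le k-r$.

*Case (i).* Remove the $2r$ terms of smallest norm and take $Y=X^*+M-E$. Then $\operatorname{rank}Y\le k$ and $\|E\|^2\le2\|M\|^2/\lambda'$, which suffices for large $C_0$.

*Case (ii).* After removing $E$, we shrink rows and columns to return to the box. Define probability weights $p_i=\sum_jM_{ij}^2/\|M\|^2$ and $p'_j=\sum_iM_{ij}^2/\|M\|^2$. The formulas

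$$|u|_p^2=\sum_ip_iu(i)^2,\qquad|v|_{p'}^2=\sum_jp_j'v(j)^2$$

define Euclidean norms on the column and row spaces of $M$. By the spectral theorem, choose the basis $(u_l)$ to be orthogonal for $|\cdot|_p$ as well. With $t_l=|u_l|_p|v_l|_{p'}$, we then have

$$\sum_lt_l^2=\sum_{i,j}p_ip_j'M_{ij}^2\le4\zeta^2.$$

Let $\Lambda$ consist of the $2r$ indices with the smallest values of $\|u_lv_l^\top\|^2/\|M\|^2+t_l^2/(4\zeta^2)$. These values sum to at most $2$ over all indices, so they sum to at most $4/\lambda'$ over $\Lambda$. With $E=\sum_{l\in\Lambda}u_lv_l^\top$, it follows that

$$\|E\|\le\frac{2\|M\|}{\sqrt{\lambda'}},\qquad\sum_{l\in\Lambda}t_l\le\sqrt{2r}\cdot\frac{4\zeta}{\sqrt{\lambda'}}\le6\zeta\sqrt{r/\lambda'}. \tag{B.2}$$

Rescale each pair, keeping its product fixed, so that $|u_l|_p^2=|v_l|_{p'}^2=t_l$. Define

$$x_i=\sum_{l\in\Lambda}\frac{u_l(i)^2}{2\nu\zeta},\qquad y_j=\sum_{l\in\Lambda}\frac{v_l(j)^2}{2\nu\zeta},\qquad Y_{ij}=X^*_{ij}+e^{-x_i}(M-E)_{ij}\,e^{-y_j}.$$

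Diagonal scaling does not increase rank, so $\operatorname{rank}Y\le k$.

Fix an entry, and put $z=x_i+y_j$ and $w=e^{-z}$. Then $|E_{ij}|\le\nu\zeta z$ and $wz\le1-w$. Since $\|X^*+M\|_\infty\le\zeta$ by convexity,

$$|Y_{ij}|=\big|w(X^*+M)_{ij}+(1-w)X^*_{ij}-wE_{ij}\big|\le w\zeta+(1-w)(1-\nu)\zeta+(1-w)\nu\zeta=\zeta.$$

Thus $Y\in\mathcal M_{\rm box}$. Finally, $(1-w)^2\le z$ and

$$\sum_{i,j}(x_i+y_j)M_{ij}^2=\|M\|^2\Big(\sum_ip_ix_i+\sum_jp'_jy_j\Big)=\frac{\|M\|^2}{\nu\zeta}\sum_{l\in\Lambda}t_l.$$

The entries of $X^*+M-Y$ are $(1-w)M_{ij}+wE_{ij}$, so (B.2) gives

$$\|X^*+M-Y\|\le\bigg[\Big(\frac6\nu\sqrt{\frac r{\lambda'}}\Big)^{1/2}+\frac2{\sqrt{\lambda'}}\bigg]\|M\|.$$

This is at most $10^{-3}\|X-X^*\|$ when $\lambda'\ge C_0r/\nu^2$ and $C_0$ is large enough. $\square$

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Annals of Statistics* 40.

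Barber, R. F. and Ha, W. (2018). Gradient descent with nonconvex constraints: local concavity determines convergence. *Information and Inference* 7. arXiv:1703.07755.

Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? *Journal of the ACM* 58.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization* 21.

Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3.

Chen, Y. and Wainwright, M. J. (2015). Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.

de Vazelhes, W., Yuan, X.-T. and Gu, B. (2025). Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. arXiv:2506.08558.

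Ding, L., Zhang, Y. and Chen, Y. (2020). Low-rank matrix recovery with non-quadratic loss: projected gradient method and regularity projection oracle. arXiv:2008.13777.

Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*.

Ha, W. and Barber, R. F. (2017). Alternating minimization and alternating descent over nonconvex sets. arXiv:1709.04451.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.

Li, X., Arora, R., Liu, H., Haupt, J. and Zhao, T. (2016). Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711.

Liu, H. and Barber, R. F. (2018). Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A. and Jain, P. (2014). Non-convex robust PCA. *NIPS*.

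Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research* 18.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Wang, L., Zhang, X. and Gu, Q. (2016). A unified computational and statistical framework for nonconvex low-rank matrix estimation. arXiv:1610.05275.

Yi, X., Park, D., Chen, Y. and Caramanis, C. (2016). Fast algorithms for robust PCA via gradient descent. *NIPS*.

Zhang, X., Wang, L. and Gu, Q. (2017). A unified framework for low-rank plus sparse matrix recovery. arXiv:1702.06525. Conference version in *AISTATS* 2018, PMLR 84, 1097–1107. Our references to its numbering follow the arXiv version.

Zheng, Q. and Lafferty, J. (2016). Convergence analysis for rectangular matrix completion using Burer–Monteiro factorization and gradient descent. arXiv:1605.07051.
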